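\documentclass{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\LCS}{LCS}

\title{On the Flat Pieces of the Mean Curve of the Longest Common Subsequences in Random Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two independent i.i.d.\ words of lengths $n$ and $\theta n$, with letter distributions $p$ and $q$ on a finite alphabet, and let $f(\theta)n+o(n)$ be the expected length of their longest common subsequences. Counting letters gives $f(\theta)\le\sum_\alpha\min(p_\alpha,\theta q_\alpha)$. We show that equality holds on any flat piece of $f$, provided that, at a small distance $\tau$ beyond either end of the piece, $f$ is at least $\exp(-\tau^{-1/200})$ below the line. For $p=q$, this excludes every nontrivial flat piece whose contacts are not extremely flat. Without any such assumption, we prove a dichotomy for words of equal length and Lebesgue-almost every $(p,q)$. Either the length is within a bounded error of a letter count, which gives its mean, variance and limiting law, or its mean falls short of the linear term by at least $c\log n$ infinitely often. The first case occurs on a nonempty open set, where $f$ does have a nontrivial flat piece.
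\end{abstract}

\section{Introduction and Statement of Results}

Let $\bm X=(X_i)_{i\in\Z}$ and $\bm Y=(Y_i)_{i\in\Z}$ be independent i.i.d.\ sequences with respective letter distributions $p$ and $q$ on a finite alphabet $\cA$, where $p_\alpha+q_\alpha>0$ for each $\alpha\in\cA$. Write $\LCS$ for the length of the longest common subsequences of two words, and set $LC_n=\LCS(X_1\cdots X_n;Y_1\cdots Y_n)$. By superadditivity, the \emph{mean curve}
\[
f(\theta)=\lim_{n\to\infty}\frac1n\,\E\LCS(X_1\cdots X_n;Y_1\cdots Y_{\lfloor\theta n\rfloor}),\qquad\theta\ge0,
\]
exists and is concave. For uniform letters, $f(1)$ is the constant of Chv\'atal and Sankoff \cite{CS}.

The shape of $f$ governs the geometry of optimal alignments, see \cite{AMV}, \cite{HM}, \cite{Dixon}. When $p=q$, the curve has two trivial flat pieces, $f(\theta)=\theta$ and $f(\theta)=1$, on which the shorter word embeds in the longer one. It is expected to be strictly concave in between, but this is open, even for uniform binary letters. The curve also underlies the linear variance bounds of Bonetto and Matzinger \cite{BM} and of Houdr\'e and Liu \cite{HL}. There, a letter of $\bm X$ is omitted from $\bm Y$, which makes the effective ratio $\theta$ random. If this letter is frequent enough, then all the other letters of $\bm X$ get matched, and $LC_n$ is just a letter count. We show that this last phenomenon also occurs when no letter is omitted and that, up to a condition on the order of contact, it accounts for every flat piece of $f$.

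It is convenient to allow arbitrary intensities $\lambda,\mu\in[0,\infty)^{\cA}$. Place each letter $\alpha$ on $[0,n]$ according to a Poisson process of intensity $\lambda_\alpha$, read the resulting word, and form a second, independent, word from $\mu$. Let $\gamma(\lambda,\mu)$ be the limit of $\E\LCS/n$. This function is continuous and homogeneous of degree one, and $f(\theta)=\gamma(p,\theta q)$. A letter cannot be matched more often than it occurs in either word, and so
\begin{equation}\label{eq:count}
\gamma(\lambda,\mu)\le\kappa(\lambda,\mu):=\sum_{\alpha\in\cA}\min(\lambda_\alpha,\mu_\alpha).
\end{equation}
Call $(\lambda,\mu)$ \emph{saturated} when equality holds. Our main result is the following.

\begin{theorem}\label{thm:flat}
Let $f(\theta)=a+b\theta$ on $[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$, and let $g(\theta)=a+b\theta-f(\theta)$. Assume that, for all small enough $\tau>0$,
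\begin{equation}\label{eq:contact}
\min\{g(\theta_--\tau),\,g(\theta_++\tau)\}\ge\exp(-\tau^{-1/200}).
\end{equation}
Then $f(\theta)=\sum_\alpha\min(p_\alpha,\theta q_\alpha)$ for all $\theta\in[\theta_-,\theta_+]$. In particular, no such interval exists when $p=q$.
\end{theorem}

Condition \eqref{eq:contact} holds whenever the two contacts are of finite order. We have not been able to remove it, so Theorem~\ref{thm:flat} falls short of strict concavity for $p=q$. The next two theorems do not use it. The first one complements Alexander's upper bound \cite{Alexander}, of order $\sqrt{n\log n}$, and it applies to uniform letters on any alphabet with at least two letters.

\begin{theorem}\label{thm:gap}
If $(p,q)$ is not saturated, then there exists $c>0$ such that, for all large $n$,
\[
\max_{k\le n}\big(\gamma(p,q)k-\E LC_k\big)\ge c\log n.
\]
\end{theorem}

Call $(p,q)$ \emph{strictly saturated} if $p_\alpha\ne q_\alpha$ for all $\alpha$, and if every $(\lambda,\mu)$ close enough to $(p,q)$, and with the same supports, is saturated.

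\begin{theorem}\label{thm:sat}
\begin{enumerate}[(i)]
\item If $\#\cA\ge2$, the strictly saturated pairs contain a nonempty open set of pairs of fully supported distributions. The pairs of distributions that are saturated, but not strictly so, form a Lebesgue-null set.
\item Let $(p,q)$ be strictly saturated, let $S=\{\alpha:p_\alpha<q_\alpha\}$, and define $D_n\ge0$ by
\[
LC_n=\#\{i\le n:X_i\in S\}+\#\{i\le n:Y_i\notin S\}-D_n,
\]
the counts being over positive $i$. Then $\sup_n\E e^{cD_n}<\infty$ for some $c>0$. Moreover, for some constant $c_0\ge0$,
\[
\E LC_n=\kappa(p,q)n-c_0+o(1),\qquad\Var LC_n=\sigma^2n+O(\sqrt n),
\]
where $\sigma^2=p(S)p(S^c)+q(S)q(S^c)$, and $(LC_n-\E LC_n)/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{enumerate}
\end{theorem}

On the open set in (i), the Chv\'atal--Sankoff constant is thus one minus the total variation distance between $p$ and $q$, and $f(\theta)=p(S)+\theta q(S^c)$ near $\theta=1$. So strict concavity can fail in a nontrivial way when $p\neq q$. By Theorems~\ref{thm:gap} and \ref{thm:sat}, for almost every $(p,q)$, the sequence $\gamma(p,q)n-\E LC_n$ is bounded if and only if $(p,q)$ is saturated.

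The closest results concern first-passage percolation with independent weights. There, flat edges caused by oriented percolation were found by Durrett and Liggett \cite{DL} and identified exactly by Marchand \cite{Marchand}. A recent preprint \cite{OpenAI} proves strict convexity for exponential weights. From it we borrow the idea that geodesics aimed at the ends of a flat piece are thin, and so supply local crossings of small defect. Our setting differs in that an $n\times n$ box carries only $2n$ independent variables, and in that flat pieces do exist. We use a downward induction on scales, and the counting bound \eqref{eq:count} then comes from planting an optimally coupled pair of blocks. The existence statement in Theorem~\ref{thm:sat}(i) rests on G\'acs's solution \cite{Gacs} of Winkler's problem on compatible sequences, see also \cite{BS}.

\section{Proofs of Theorems~\ref{thm:flat} and \ref{thm:gap}}\label{sec:main}

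Consider the directed planar graph on $\Z^2$ with edges from $(i-1,j)$ and from $(i,j-1)$ to $(i,j)$, and with a diagonal edge from $(i-1,j-1)$ to $(i,j)$ whenever $X_i=Y_j$. Let $|\pi|$ be the number of diagonal edges of a path $\pi$. For $u\le v$, coordinatewise, set
\[
L(u,v)=\max_{\pi:u\to v}|\pi|=\LCS(X_{u_1+1}\cdots X_{v_1};Y_{u_2+1}\cdots Y_{v_2}),
\]
and call the maximizers \emph{optimal}. With $\gamma(u):=\gamma(u_1p,u_2q)$, superadditivity gives $\E L(0,u)\le\gamma(u)$. We often use McDiarmid's inequality \cite{McD}: if $F$ is a function of $r$ independent variables, and changing one of them changes $F$ by at most one, then
\begin{equation}\label{eq:mcd}
\bbP(|F-\E F|\ge x)\le2e^{-2x^2/r}.
\end{equation}
The constants $c,C>0$ may change from line to line.

Fix a vector $u=(s,t)$ of positive integers. The loss incurred by forcing a path through the origin is
\[
W(m,m')=L(-mu,m'u)-L(-mu,0)-L(0,m'u)\ge0,\qquad m,m'\ge0.
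\]
Without saturation, this loss is at least logarithmic. The averaging over shifts in the next proof is in the spirit of \cite{BKS}; see \cite{Nakajima} for a related divergence result in first-passage percolation.

\begin{lemma}\label{lem:plant}
If $(sp,tq)$ is not saturated, then, for all large $n$,
\[
\max_{m,m'\le n}\E\min\{W(m,m'),\log n\}\ge c\log n.
\]
\end{lemma}

\begin{proof}
Let $\ell=\lfloor c_1\log n\rfloor$, with $c_1>0$ small, and let $T=\lfloor n/\ell\rfloor$. Cut $X_1X_2\cdots$ into blocks $A_1,A_2,\dots$ of length $s\ell$, and $Y_1Y_2\cdots$ into blocks $B_1,B_2,\dots$ of length $t\ell$.

We first couple the laws of $A_1$ and $B_1$. Start from a common Poisson word on $[0,\infty)$ with intensities $\min(sp_\alpha,tq_\alpha)$. Insert further letters into two copies of it so as to reach the intensities $sp$ and $tq$, and keep the first $s\ell$ and $t\ell$ letters, respectively. The resulting pair $(A',B')$ has the correct marginals and, by the law of large numbers, for some $c_2>0$ and all large $\ell$,
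\begin{equation}\label{eq:gain}
\E\LCS(A';B')\ge(\kappa(sp,tq)-o(1))\ell\ge\E\LCS(A_1;B_1)+c_2\ell.
\end{equation}
Let $1+h$ be the density of the law of $(A',B')$ with respect to that of $(A_1,B_1)$. Then $|h|\le C^\ell$. Since the marginals agree, $h$ has mean zero in each argument when the other one is fixed. Hence the variables $h(A_i,B_j)$ are centered and pairwise orthogonal. Set
\[
L_r=\LCS(A_1\cdots A_T;B_{1+r}\cdots B_{T+r}),\qquad H_r=\sum_{i=1}^Th(A_i,B_{i+r}).
\]
Then $\E L_rH_r$ does not depend on $r$, $|L_r-L_0|\le rt\ell$, and $\Var L_0\le Cn$. Averaging over $0\le r<K:=\lceil n^{1/3}\rceil$ and using the Cauchy--Schwarz inequality gives
\[
\frac{\E L_0H_0}{T}\le\frac{\|H_0\|_2}{T}\Big(\sqrt{\Var L_0/K}+Kt\ell\Big)\le C^{\ell}n^{-1/6}\le1,
\]
if $c_1$ is small. So $\E L_0h(A_i,B_i)\le1$ for some $i$. This says that $\E(L'-L_0)\le1$, where $L'$ is obtained from $L_0$ by replacing $(A_i,B_i)$ with an independent copy of $(A',B')$.

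Let $z=(i-1)\ell u$, $z'=i\ell u$, $w=T\ell u$, and $V=L(0,w)-L(0,z)-L(z,z')-L(z',w)$. Using paths through $z$ and $z'$,
\[
L'-L_0\ge\LCS(A';B')-\LCS(A_i;B_i)-V.
\]
Since also $L'-L_0\ge-(s+t)\ell$, this remains true with $\min\{V,(2s+t)\ell\}$ in place of $V$. If $c_1\le1/(2s+t)$, then \eqref{eq:gain} yields $\E\min\{V,\log n\}\ge c_2\ell-1$. Finally, $V$ is the sum of the two losses incurred by cutting first at $z$ and then at $z'$, and each of them has the law of some $W(m,m')$ with $m,m'\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $u=(1,1)$ and $e_k=\gamma(p,q)k-\E LC_k\ge0$. Then $\E W(m,m')=e_m+e_{m'}-e_{m+m'}\le e_m+e_{m'}$, and Lemma~\ref{lem:plant} applies.
\end{proof}

Inside a flat piece, on the other hand, the loss is bounded. This is proved in Section~\ref{sec:bounded}.

\begin{theorem}\label{thm:bounded}
Under the assumptions of Theorem~\ref{thm:flat}, if $\theta_-<t/s<\theta_+$, then $\sup_{m,m'}W(m,m')<\infty$ almost surely.
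\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
By Theorem~\ref{thm:bounded} and dominated convergence, $\E\min\{\sup W,\log n\}=o(\log n)$. So, by Lemma~\ref{lem:plant}, $(p,\theta q)$ is saturated for every rational $\theta\in(\theta_-,\theta_+)$, and by continuity for every $\theta\in[\theta_-,\theta_+]$. If $p=q$, then $a+b\theta=\min(1,\theta)$ on this interval. By concavity and monotonicity, either $f(\theta)=\theta$ on $[0,\theta_+]$ or $f=1$ on $[\theta_-,\infty)$, and both contradict \eqref{eq:contact}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}\label{sec:bounded}

For a path $\pi$ from $v$ to $w$ and a vertex $o\le v$, define the \emph{defect}
\[
\Delta_o(\pi)=L(o,w)-L(o,v)-|\pi|.
\]
It is additive under concatenation and, by superadditivity,
\begin{equation}\label{eq:defect}
\Delta_o(\pi)\ge L(v,w)-|\pi|\ge0.
\end{equation}

Here is the plan. Since $f$ is affine on $[\theta_-,\theta_+]$, very long optimal paths of slopes $\theta_\pm$ have a small defect with respect to distant vertices $o$. A short piece of such a path carries a proportionally small part of this defect. If it is crossed by a good path of the other slope, then $o$ can be replaced by a nearby vertex, so that having a small defect becomes a local property. By \eqref{eq:contact}, the paths are nearly straight, and so a local property that holds along them has a high probability. Iterating makes the defect smaller than one, and therefore zero.

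We start with a standard estimate, whose second part is a version of the bound in \cite{Alexander}.

\begin{lemma}\label{lem:skeleton}
For each $A\ge1$ there is $C$ such that the following holds for all $\ell\ge2$. If $n$ is a multiple of $\ell$ and $0\le y\le An$, then, with probability at least $1-e^{-n/\ell}$, every sequence $0=v_0\le v_1\le\dots\le v_{n/\ell}=(n,y)$ with $v_i$ in column $i\ell$ satisfies
\begin{equation}\label{eq:skeleton}
\sum_iL(v_{i-1},v_i)\le\sum_i\E L(v_{i-1},v_i)+Cn\sqrt{(\log\ell)/\ell}.
\end{equation}
Moreover, $\E L(0,(\ell,y))\ge\gamma((\ell,y))-C\sqrt{\ell\log\ell}$ for $0\le y\le A\ell$.
\end{lemma}

\begin{proof}
There are at most $(e(A\ell+1))^{n/\ell}$ sequences, so \eqref{eq:mcd} gives the first claim. For $y\ge1$, a path from $(0,0)$ to $(\ell,y+1)$ meets any path from $(0,1)$ to $(\ell,y)$. Exchanging their final parts shows that $\varphi(y)=\E L(0,(\ell,y))$ satisfies $\varphi(y+1)+\varphi(y-1)\le2\varphi(y)$. So, for the endpoint $(n,ny/\ell)$, the sum of the expectations in \eqref{eq:skeleton} is at most $n\varphi(y)/\ell$. Take the $v_i$ on an optimal path and let $n\to\infty$.
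\end{proof}

\subsection{Scales, tubes and cheap paths}

Let $\theta_0=t/s$ and $\rho=\theta_+-\theta_-+1$, and fix an integer $R$ such that
\begin{equation}\label{eq:R}
R\min\{\theta_+-\theta_0,\theta_0-\theta_-\}>\rho+6.
\end{equation}
Let $k$ be a large integer, on which the constants do not depend. For $0\le j\le k$, set
\[
M=k^{40},\quad\eta=M^{-1/10}=k^{-4},\quad N_j=2^kM^j,\quad n=N_k,\quad x_j=n^{3/4}M^{-9(k-j)/10}.
\]
Note that $x_3=2^{3k/4}M^{2.7-0.15k}<1$. The following notions are used for $3\le j\le k$.

\begin{enumerate}[(i)]
\item A \emph{path of level $j$} goes from a vertex $v$ to the column $v_1+N_j$. Cutting it at its first vertices in the columns $v_1+iN_{j-1}$, $0<i<M$, gives its \emph{children} $\pi_0,\dots,\pi_{M-1}$.
\item Its \emph{sources} are the vertices $(v_1-RN_j,y)$ with $|y-v_2+\theta_0RN_j|\le\rho N_j$. The path is \emph{cheap} if its defect with respect to each of its sources is at most $x_j$. Two paths of level $j$ that start in the same column, at most $\rho N_j$ apart, have at least $N_j$ sources in common.
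\item The \emph{tube} $T_j^\pm(z)$ is the set of paths from column $z_1$ to column $z_1+N_j$ that stay within vertical distance $N_{j-1}$ of the line of slope $\theta_\pm$ through $z$. Let $G_j^\pm(z)$ be the event that it contains a cheap path, and let $\delta_j=\max_\pm\bbP(G_j^\pm(0)^c)$.
\end{enumerate}

Our aim is to show that $\delta_3\le Ck^{-3}$. Let $\Gamma^\pm$ be an optimal path from $0$ to $(n,\lfloor\theta_\pm n\rfloor)$. Its \emph{pieces} are $\Gamma^\pm$ itself, its children, their children, and so on. A piece of level $j\ge3$ is \emph{straight} if it stays within vertical distance $N_{j-2}/2$ of the line of slope $\theta_\pm$ through its first vertex.

\begin{lemma}\label{lem:top}
With probability at least $1-\eta$, both paths $\Gamma^\pm$ are cheap and, at each level $3\le j\le k$, at most a proportion $20/M$ of the pieces of each are not straight. In particular, $\Gamma^\pm$ are then straight, and $\delta_k\le\eta$.
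\end{lemma}

\begin{proof}
We treat $\Gamma^+$, the other case being the same. Let $w$ be its endpoint and let $o$ be a source. By \eqref{eq:R}, the slopes of $-o$, $w$ and $w-o$ are within $1/n$ of $[\theta_-,\theta_+]$, so $\gamma(w-o)-\gamma(-o)-\gamma(w)=O(1)$. By Lemma~\ref{lem:skeleton} and \eqref{eq:mcd}, outside an event of probability $o(\eta)$, all the variables $L(o,w)$, $L(o,0)$ and $L(0,w)$ are within $n^{2/3}$ of the corresponding values of $\gamma$. Then $\Gamma^+$ is cheap.

Let $\ell=N_0=2^k$, let $\sigma_i$ be the slopes between the endpoints of the pieces of level $0$, and let $\langle\cdot\rangle$ denote the average over $i$. By \eqref{eq:skeleton}, outside another event of probability $o(\eta)$,
\[
n(a+b\theta_+)-2n^{2/3}\le L(0,w)\le n\langle a+b\sigma_i-g(\sigma_i)\rangle+Cn\sqrt{(\log\ell)/\ell}.
\]
As $|\langle\sigma_i\rangle-\theta_+|\le1/n$ and $n\ge\ell^2$, this gives $\langle g(\sigma_i)\rangle\le\ell^{-1/3}$. Take $\tau=M^{-3}$. By \eqref{eq:contact}, $g(\theta_++\tau)\ge\exp(-k^{3/5})\ge\ell^{-1/3}$. Since $g$ is nonnegative and convex, and vanishes at $\theta_+$,
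\[
(\sigma-\theta_+)^+\le\tau+\tau g(\sigma)/g(\theta_++\tau).
\]
Therefore $\langle(\sigma_i-\theta_+)^+\rangle\le2\tau$, and $\langle|\sigma_i-\theta_+|\rangle\le5\tau$. A piece deviates from its line by at most $\theta_+\ell+\ell\sum|\sigma_i-\theta_+|$, the sum being over that piece. So, if it has level $j\ge3$ and is not straight, the average of $|\sigma_i-\theta_+|$ over it is at least $1/(4M^2)$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Bringing the sources closer}

Let $4\le j\le k$, and let $\pi$ be a cheap path of level $j$. Call an index $i\in\{0,\dots,M-1\}$ \emph{light} for $\pi$ if $i\ge R$ and
\[
\sum_{o}\Delta_o(\pi_{i-R}\cdots\pi_{i-1}\pi_i)\le\tfrac12N_jx_{j-1},
\]
the sum being over the sources of $\pi$. The sum over $i$ of the left-hand sides is at most $CN_jx_j$. Hence at most $R+Cx_j/x_{j-1}\le C\eta M$ indices are not light.

For $z\in\Z^2$, put
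\[
z^\pm_i=z\pm\big(0,\lfloor((\theta_+-\theta_-)i-3)N_{j-1}\rfloor\big).
\]
Let $\xi_j^\pm(z)$ be the proportion of the indices $i$ such that $T_j^\mp(z_i^\pm)$ contains no cheap path for which $i$ is light. By translation invariance, the probability of this event is unchanged when $z_i^\pm$ is replaced by $0$. Therefore
\begin{equation}\label{eq:xi}
\E\xi_j^\pm(z)\le\delta_j+C\eta.
\end{equation}

\begin{lemma}\label{lem:step}
If $4\le j\le k$ and $\pi\in T_j^\pm(z)$ is cheap, then at most a proportion $\xi_j^\pm(z)+C\eta$ of its children are not cheap.
\end{lemma}

\begin{proof}
We treat the sign $+$; for the other sign, exchange ``above'' and ``below''. Let $i$ be light both for $\pi$ and for a cheap path $\pi'\in T_j^-(z_i^+)$. It is enough to show that $\pi_i$ is cheap. The paths $\pi$ and $\pi'$ start at most $\rho N_j$ apart, so they share at least $N_j$ sources, and one of these satisfies
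\begin{equation}\label{eq:common}
\Delta_o(\pi_{i-R}\cdots\pi_i)+\Delta_o(\pi'_{i-R}\cdots\pi'_i)\le x_{j-1}.
\end{equation}

Write $N=N_{j-1}$ and $y=z_2+\theta_+iN$, and let $o'$ be a source of $\pi_i$. In column $z_1+iN$, the path $\pi'$ has height at most $y-2N$, while $\pi$ has height at least $y-N$. In column $z_1+(i-R)N$, the path $\pi$ has height at most $y-\theta_+RN+N$, the path $\pi'$ has height at least $y-\theta_-RN-5N$, and $o'$ is within $(\rho+1)N$ of $y-\theta_0RN$. By \eqref{eq:R}, $o'$ is above $\pi$ and below $\pi'$.

Hence $\pi_{i-R}\cdots\pi_{i-1}$ and $\pi'_{i-R}\cdots\pi'_{i-1}$ meet. Let $e$ be their first common vertex, and let $w$ be the endpoint of $\pi_i$. By planarity, an optimal path from $o'$ to $w$ meets one of these two paths at a vertex $v\le e$. Let $\omega$ follow that path from $v$ to $e$, and then $\pi$ from $e$ to $w$. By \eqref{eq:common}, $\Delta_o(\omega)\le x_{j-1}$. Since $\omega$ ends with $\pi_i$, and since $L(o',w)=L(o',v)+L(v,w)$, \eqref{eq:defect} gives
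\[
\Delta_{o'}(\pi_i)\le\Delta_{o'}(\omega)=L(v,w)-|\omega|\le\Delta_o(\omega)\le x_{j-1}.\qedhere
\]
\end{proof}

\subsection{The induction}

That local properties have their typical frequencies along optimal alignments is a principle already used in \cite{HM}. Here it serves in both directions.

\begin{lemma}\label{lem:induction}
For all large $k$, $\delta_3\le Ck^{-3}$.
\end{lemma}

\begin{proof}
Let $\zeta(z)$ be either $\xi_j^\pm(z)$ or the indicator of $G_j^\pm(z)$. It depends only on the letters $X_r$ with $|r-z_1|\le CN_j$ and $Y_r$ with $|r-z_2|\le CN_j$. Since $\theta_\pm>0$, its values at the vertices
\begin{equation}\label{eq:anchors}
v+(iN_j,\lfloor\theta_\pm iN_j\rfloor),\qquad0\le i<M,
\end{equation}
split into a bounded number of independent families. By \eqref{eq:mcd}, their average is within $\eta$ of $\E\zeta(0)$, except with probability $C\exp(-c\eta^2M)=C\exp(-ck^{32})$. As $\log n=O(k\log k)$, with probability $1-o(1)$ this holds simultaneously for all $j$, both signs, both choices of $\zeta$, and all $v\in[0,n]\times[0,\theta_+n]$. By \eqref{eq:xi}, Lemma~\ref{lem:top} and Markov's inequality, $\max_\pm\xi_k^\pm(0)\le C\eta$ with probability at least $1/2$. Fix a realization in which these two events, and that of Lemma~\ref{lem:top}, all occur.

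The \emph{anchor} of $\Gamma^\pm$ is the origin. If a piece of level $j+1$ starts at $v$, the anchors of its children are the vertices \eqref{eq:anchors}. Call a piece \emph{alive} if it and all its ancestors are cheap and straight. A child of a straight piece belongs to the tube at its anchor, and hence so does every alive piece. Let $b_j$ be the average of $\xi_j^\pm$ over the anchors of the alive pieces of level $j$ of $\Gamma^\pm$, maximized over the sign. For a large constant $C_1$, we have $b_k\le C_1\eta$.

Let $3\le j<k$, and assume that, for each sign, at least half of the pieces of level $j+1$ are alive. Put $\varepsilon_j=b_{j+1}+C_1\eta$. Then the following holds.
\begin{enumerate}[(1)]
\item At most a proportion $\varepsilon_j$ of the children of the alive pieces of level $j+1$ are not alive. Indeed, by Lemma~\ref{lem:step}, at most $b_{j+1}+C\eta$ of them are not cheap and, by Lemma~\ref{lem:top}, at most $40/M$ are not straight.
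\item $\delta_j\le\varepsilon_j$. Indeed, for each sign, some alive piece of level $j+1$ has at most a proportion $b_{j+1}+C\eta$ of children that are not cheap. The event $G_j^\pm$ occurs at the anchor of each cheap child, and its frequency along these $M$ anchors is within $\eta$ of its probability.
\item If $j\ge4$ and $\varepsilon_j<1$, then $b_j\le(\delta_j+C_1\eta)/(1-\varepsilon_j)$. Indeed, by \eqref{eq:xi}, the average of $\xi_j^\pm$ over the anchors of all the children of any piece is at most $\delta_j+C_1\eta$, and (1) applies.
\end{enumerate}
If $b_{j+1}\le3C_1\eta(k-j)$, then $\varepsilon_j=O(k^{-3})$, and so
\[
b_j\le b_{j+1}+2C_1\eta+O(k^{-6})\le3C_1\eta(k-j+1).
\]
By (1), the proportion of alive pieces stays above $1-O(k^{-2})$. The induction thus runs down to $j=3$, where (2) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $N=N_3=2^kk^{120}$. For $r\in\{-N/8,N/8\}$, consider the two tubes
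\[
T_3^\pm\big((r-N/2,\lfloor\theta_0r-\theta_\pm N/2\rfloor)\big),
\]
which have half-width $N/M$ and cross near $(r,\theta_0r)$. By Lemma~\ref{lem:induction} and the Borel--Cantelli lemma, almost surely, for all large $k$ and both values of $r$, they contain cheap paths $\pi^\pm$. These have a common source $o$ and, as $x_3<1$, $\Delta_o(\pi^\pm)=0$. Let $e$ be a common vertex of $\pi^+$ and $\pi^-$.

Let $v$ and $w$ be vertices on the line of slope $\theta_0$ through the origin, with $r-v_1$ and $w_1-r$ in $[N/100,N/2]$. Then $v$ is between the two paths before they cross, and $w$ is between them afterwards. An optimal path from $v$ to $w$ therefore meets $\pi^+\cup\pi^-$ at vertices $v'\le e$ and $w'\ge e$. Inside $\pi^+\cup\pi^-$ there is a path from $v'$ to $w'$ through $e$. It has defect zero and so, by \eqref{eq:defect}, it is optimal. Hence
\[
L(v,w)=L(v,e)+L(e,w).
\]

Let $F(m,m')=L(-mu,m'u)$. Taking $r=-N/8$ shows that $F$ is the sum of a function of $m$ and a function of $m'$ on the rectangle $N/7\le sm\le N/3$, $0\le sm'\le N/3$. Taking $r=N/8$ gives the same with $m$ and $m'$ exchanged. The ratio of consecutive values of $N$ tends to $2<7/3$. Therefore only finitely many of the differences
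\[
F(m+1,m'+1)-F(m+1,m')-F(m,m'+1)+F(m,m'),\qquad m,m'\ge0,
\]
are nonzero. Each $W(m,m')$ is the sum of these differences over a rectangle, and the result follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:sat}}\label{sec:sat}

The notation of Section~\ref{sec:bounded} is no longer in force. Fix $S\subset\cA$. A letter of $\bm X$ is \emph{compulsory} if it is in $S$, and a letter of $\bm Y$ is compulsory if it is not in $S$. The other letters are \emph{optional}. Give cost one to each horizontal or vertical edge that skips a compulsory letter, and cost zero to all the other edges. A path of cost zero is \emph{open}. Each diagonal edge uses exactly one compulsory letter. So the minimal cost $D(u,v)$ of a path from $u$ to $v$ is the number of compulsory letters minus $L(u,v)$, and $D_n=D(0,(n,n))$. The corresponding limit is
\[
d_S(\lambda,\mu)=\lambda(S)+\mu(S^c)-\gamma(\lambda,\mu)\ge0.
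\]
A pair is saturated if and only if $d_S(\lambda,\mu)=0$ for some $S$, and then $\lambda\le\mu$ on $S$ and $\lambda\ge\mu$ on $S^c$. Inserting a compulsory letter increases $D$ by zero or one, and inserting an optional letter decreases it by zero or one. Thus $d_S$ is \emph{monotone}: it does not increase when compulsory intensities are lowered or optional ones are raised.

\subsection{The saturated pairs}

We use the following theorem of G\'acs \cite{Gacs}. If two independent i.i.d.\ $0$--$1$ sequences have a small enough probability of a $1$, then, with positive probability, zeros can be deleted from both so that they become complementary. The two probabilities need not be equal, since changing a $1$ into a $0$ preserves this property.

\begin{proof}[Proof of Theorem~\ref{thm:sat}(i)]
Let $\emptyset\ne S\ne\cA$, and let $p,q$ have full support. As with the compartments of \cite{HL}, cut each word into consecutive blocks, ending a block as soon as it contains either a compulsory letter (type $1$) or all the optional letters (type $0$). The types are i.i.d., and we can choose $p,q$ so that type $1$ is as rare as we wish. The only compulsory letter of a block of type $1$ can be matched in any block of type $0$ of the other word. So, by G\'acs's theorem, an infinite open path starts from the origin with positive probability.

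If $d_S(sp,tq)$ were positive for all $s,t\ge0$ with $s+t=1$, then $\E D(0,z)\ge c(z_1+z_2)$, and \eqref{eq:mcd} with the Borel--Cantelli lemma would exclude such a path. So $d_S(sp,tq)=0$ for some such $s,t$, which must both be positive. By homogeneity, $d_S(\varepsilon sp,\varepsilon tq)=0$ for all $\varepsilon>0$. Taking $\varepsilon$ small, monotonicity shows that $d_S$ vanishes in a neighborhood of any pair of distributions with respective supports $S^c$ and $S$. This proves the first claim.

Next, let $p\ne q$ have full support, with $d_S(p,q)=0$, so that $\emptyset\ne S\ne\cA$. By monotonicity, any fully supported pair obtained by strictly lowering all the compulsory probabilities, and strictly raising all the optional ones, is strictly saturated. Near $(p,q)$, these pairs fill a nonempty open cone with apex $(p,q)$. So $(p,q)$ is not a density point of the set of pairs that are saturated but not strictly so. By Lebesgue's density theorem, this set is null.
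\end{proof}

\subsection{From a sublinear cost to a bounded cost}

As in oriented percolation \cite{Durrett}, we follow the upper edge of an open cluster. Here, however, the edge can revisit the same letters of $\bm Y$.

\begin{lemma}\label{lem:edge}
Let $d_S(p,\theta q)=0$ and $0<\beta<\theta$. Almost surely there is $B<\infty$ such that, for every $k\ge0$, an open path joins $\{0\}\times(-\infty,0]$ to $\{k\}\times[\beta k-B,\infty)$.
\end{lemma}

\begin{proof}
Let $\nu=q(S^c)$. If $\nu=0$, all the vertical edges are open and, since $p\le\theta q$ on $S$, the compulsory letters of $\bm X$ can be matched greedily. So assume that $\nu>0$. Let $\dots<t_0\le0<t_1<\cdots$ be the positions of the compulsory letters of $\bm Y$, and say that $(i,y)$ has \emph{rank} $h$ if $t_h\le y<t_{h+1}$. Along an open path, the rank increases by at most one per column. Let $r_k$ be the largest rank reached in column $k$ by open paths from the origin, with $r_k=-\infty$ if there are none. Fix $\beta\nu<\rho<\rho+\varepsilon<\theta\nu$, and let $E_n=\{r_n\ge(\rho+\varepsilon)n\}$.

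First, $\bbP(E_n)$ does not decay exponentially. Indeed, fix a small $\varepsilon'>0$. With probability tending to one, at most $\varepsilon'n$ compulsory letters can be deleted from the words of lengths $n$ and $\lfloor\theta n\rfloor$ so that the remaining words have cost zero and realize $E_{n'}$, where $n'\ge(1-\varepsilon')n$ is the length of the first one. For a fixed set of deleted positions, the remaining words are i.i.d. The number of such sets grows at an exponential rate that vanishes with $\varepsilon'$, and the claim follows from a union bound.

Let $U_N(i,h)$ be the event that, for each $1\le j\le N$, an open path joins a vertex of column $i$ of rank at most $h$ to a vertex of column $i+j$ of rank at least $h+\rho j$. It depends only on $X_{i+1},\dots,X_{i+N}$ and on the blocks $Y_{t_l}\cdots Y_{t_{l+1}-1}$ with $|l-h|\le N$. For $l\ge1$ these blocks are i.i.d., so that, for $h>N$, its probability is $u_N:=\bbP(U_N(0,0)\mid t_0=0)$. We claim that $\inf_Nu_N>0$.

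Otherwise, let $V=\lceil4/\varepsilon\rceil$ and fix $N$ with $Vu_N\le\varepsilon/8$. On $E_n$, call $k\in[0,n)$ a \emph{record} if $r_j-r_k\ge\rho(j-k)$ for all $k\le j\le n$. The sequence $\min_{k\le j\le n}(r_j-\rho j)$ increases only from a record $k$ to $k+1$, and by at most one. So there are at least $\varepsilon n$ records, and their ranks are distinct. Moreover, $U_N(k,r_k)$ occurs at each record $k\le n-N$. Let $I_k$ be the indicator that $r_k>N$ and that the value $r_k$ appears at most $V$ times among $r_0,\dots,r_k$. At most $N+1+n/V$ records have $I_k=0$. Hence, on $E_n$ and for large $n$,
\begin{equation}\label{eq:records}
\sum_{k<n}I_k\bm 1_{U_N(k,r_k)}>\varepsilon n/2.
\end{equation}
On the other hand, $r_k$ and $I_k$ are measurable with respect to $\mathcal F_k=\sigma(\bm Y,X_1,\dots,X_k)$, and so
\[
\sum_{k<n}\E\big(I_k\bm 1_{U_N(k,r_k)}\mid\mathcal F_k\big)\le V\sum_{h=N+1}^n\bbP(U_N(0,h)\mid\bm Y).
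\]
The terms of the last sum are $2N$-dependent, with mean $u_N$. So the right-hand side exceeds $\varepsilon n/4$ with exponentially small probability. The $k$-th term of \eqref{eq:records} is $\mathcal F_{k+N}$-measurable. By Azuma's inequality, applied along each residue class modulo $N$, the sum in \eqref{eq:records} exceeds the sum of the conditional expectations by $\varepsilon n/4$ with exponentially small probability. Thus $\bbP(E_n)$ decays exponentially, a contradiction.

So $\bigcap_NU_N(0,0)$ has positive probability. Fix an integer $K>1/\nu$. The shift by $(-1,-K)$ is ergodic. Hence, almost surely, the translate of this event occurs at a vertex $(-i,-Ki)$, $i\ge1$, whose rank is less than $-i$. The paths that it provides cross column $0$ at negative ranks, and so below the origin. Since $t_h/h\to1/\nu$ and $\rho/\nu>\beta$, the lemma follows.
\end{proof}

Let $D^{(r)}=\min\{D(0,z):z\ge0,\ z_1+z_2\ge r\}$, and let $D_\infty=\lim_rD^{(r)}$. Let $D_n'$ and $D_n''$ be the minimal costs from the origin to the top side and to the right side of $[0,n]^2$, respectively.

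\begin{lemma}\label{lem:tight}
Assume that $d_S(p,\theta q)=0$ for all $\theta$ near $1$. Then, almost surely, $D_n'=D_n''=D_\infty<\infty$ for all large $n$. Moreover, $D_n\le D_n'+\hat D_n$, where $\hat D_n$ has the law of $D_n''$. In particular, $(D_n)$ is tight.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:edge} applies with some $\beta>1$, and also with the two words exchanged. Let $\mathcal C_R=\{z\ge0:D(0,z)\le R\}$. If $\mathcal C_R$ meets column $k$, then it does so at a height at least $\beta k-B$. Indeed, a path from the origin that ends lower meets the open path of Lemma~\ref{lem:edge}, and can be continued along it. The same holds for rows.

If $\mathcal C_R$ is finite, with $R$ an integer, let $z\in\mathcal C_R$ maximize $z_1+z_2$. Then $z_2\ge\beta z_1-B$ and $z_1\ge\beta z_2-B$, whence $R\le z_1+z_2\le2B/(\beta-1)$. Therefore $D_\infty<\infty$. The set $\mathcal C_{D_\infty}$ is infinite, and so it meets every column $n\ge0$ at a height at least $\beta n-B$, and likewise every row. As $\beta n-B>n$ for large $n$, the first claim follows.

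Let $\hat D_n$ be the minimal cost from the left side of $[0,n]^2$ to $(n,n)$. Reversing the words shows that it has the law of $D_n''$. A path from the origin to the top side meets every path from the left side to $(n,n)$, and so $D_n\le D_n'+\hat D_n$.
\end{proof}

\subsection{Exponential moments}

To pass from tightness to exponential tails, we compare the words with slightly less favorable ones, each of which has a letter omitted from the other.

\begin{proof}[Proof of Theorem~\ref{thm:sat}(ii)]
By assumption, $d_S$ vanishes at all the pairs near $(p,q)$ with the same supports. Also $p(S^c)>0$ and $q(S)>0$. For a small $\varepsilon>0$, and then a small $c>0$, set
\[
\tilde p_\alpha=\frac{e^c-1}{c}\,p_\alpha\quad(\alpha\in S),\qquad\tilde p_\alpha=(1-\varepsilon)p_\alpha\quad(\alpha\notin S),
\]
so that $\sum_\alpha\tilde p_\alpha<1$ and $1-e^{-c}\ge c(1-\varepsilon)$. Give the remaining mass to a new optional letter $*$ that never occurs in the second word. Define $\tilde q$ symmetrically, with another new letter. The new letters can be erased without changing $D$, so Lemma~\ref{lem:tight} applies to $(\tilde p,\tilde q)$. Denoting the corresponding law by $\tilde\bbP$, there is thus $R$ with $\tilde\bbP(D_n>R)\le1/2$ for all $n$.

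For $x>0$, view $F=\min\{(D_n-R)^+,x\}$ as a function of the $2n$ letters. Fix all of them except one letter of the first word, and let $\varphi(\alpha)=F(\alpha)-F(*)$. Then $\varphi\in[0,1]$ on $S$, and $\varphi\in[-1,0]$ on $S^c$. By the convexity of the exponential,
\[
\log\sum_\alpha p_\alpha e^{c\varphi(\alpha)}\le\sum_\alpha p_\alpha\big(e^{c\varphi(\alpha)}-1\big)\le c\sum_\alpha\tilde p_\alpha\varphi(\alpha).
\]
The same holds for the letters of the second word, and also after $F$ has been averaged over some of the other letters. Integrating the letters one at a time gives $\E e^{cF}\le e^{c\tilde\E F}\le e^{cx/2}$. Hence
\[
\bbP(D_n\ge R+x)\le e^{-cx/2},
\]
for all $n$, which gives the exponential moment.

Since $D_n',D_n''\le D_n$, these variables are uniformly integrable, and Lemma~\ref{lem:tight} yields $\limsup\E D_n\le2\E D_\infty<\infty$. Conversely, considering the two ends of a path from $0$ to $(n,n)$ shows that $\E D_n\ge2\E D^{(r)}$ for $n>r$. So $\E D_n\to c_0:=2\E D_\infty$. Finally, $LC_n+D_n$ is a sum of two independent binomial variables, with mean $\kappa(p,q)n$ and variance $\sigma^2n$, while $D_n$ is bounded in $L^2$. The remaining assertions follow.
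\end{proof}

\section{Concluding Remarks}

\begin{itemize}
\item Condition \eqref{eq:contact} is used only in Lemma~\ref{lem:top}, to make the optimal paths in the two extreme directions straight up to a power of the logarithm of their length. The exponent $1/200$ has not been optimized. Removing the condition would show that, for $p=q$, the mean curve is strictly concave between its two trivial pieces. We have not shown that the flat pieces given by Theorem~\ref{thm:sat} satisfy \eqref{eq:contact}.

\item In the model of \cite{HL}, $\bm Y$ is uniform on $m$ letters and $\bm X$ has one more letter, of probability $r$. When $r>1-1/m$, greedy matching shows that the pair is strictly saturated, and $\sigma^2=r(1-r)$. Theorem~\ref{thm:sat} extends this elementary case to pairs for which both words contain compulsory letters.

\item We have no explicit description of the set of saturated pairs, and Theorem~\ref{thm:sat}(ii) says nothing about the pairs that are saturated but not strictly so. Nor do we expect the logarithm in Theorem~\ref{thm:gap} to be the true order.
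\end{itemize}

\end{document}
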